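# A short convergence proof for bounded sample average solutions of finite-scenario problems with expectation and per-scenario constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Anitescu and Birge on sample average approximation with finitely many scenarios: if the true solution is unique and satisfies the linear independence constraint qualification, then bounded sampled solutions converge to it with probability one. Boundedness of the second-stage variables is implicit in the original proof, and we show that it cannot be omitted.

*Key words:* Sample average approximation, expectation constraints, consistency

## 1. Introduction

Many stochastic programs impose some constraints in every scenario and others only on average. In an electricity market, for instance, generators must respect their operating limits whatever the outcome, while forward prices are tied to expected spot prices. Sample average approximation (SAA) replaces each expectation by an empirical mean. This moves the feasible set, so the true solution is usually infeasible for the sampled problem. Without a constraint qualification, the sampled problem may have no feasible point at all [5].

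Anitescu and Birge [1, Theorem 1] established convergence of SAA for such problems with finitely many scenarios, assuming a constraint qualification, a strengthened second-order condition, and localization of the sampled solutions. They dualize the expectation constraint, eliminate the second-stage variables, and study the resulting coupled minimization and nonlinear equation. The argument takes six lemmas and relies on a uniform law of large numbers and on the sensitivity theory of nonlinear programs. We know of no later proof devoted to this theorem.

The closest general result is [7, Theorem 5.5]. To apply it, one must establish uniform convergence of the objectives and supply SAA-feasible points that tend to a true solution. Our Lemma 1 is the classical accumulation-point step behind that result. We also borrow the view of the distribution as a parameter (see, e.g., [3]) and the comparison of Lagrangian values used by Everett [4].

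This paper shows that the theorem of [1] comes down to one inequality between objective values. In the Lagrangian formulation used in the original proof, the inequality follows by substituting the true solution, even though it is infeasible. For arbitrary SAA minimizers it follows from the ordinary implicit function theorem. We need no elimination of variables, uniform law of large numbers, set convergence, or sensitivity theory.

The entire proof consists of Lemma 1 and Theorem 1. It assumes that the sampled solutions are bounded, including their second-stage components. The statement in [1] omits the restriction on those components, but its proof uses it, and the statement is false without it (Example 1). A separate supplement, Theorem 2, treats first-order points near the solution under the standard second-order sufficient condition.

## 2. Formulating SAA as a perturbation of the probabilities

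Let $\Omega=\{\omega_1,\dots,\omega_M\}$ have probabilities $p_i>0$. Collect the decisions in $z=(x,y(\omega_1),\dots,y(\omega_M))$, and let $z_1$ be the subvector required to be nonnegative. The cost $\phi$ and the constraint mappings $\psi,\Gamma$ are twice continuously differentiable in $(x,y)$. For $q\in\mathbb R^M$, put

$$
\begin{aligned}
f(z,q)&=\sum_{i=1}^M q_i\,\phi(x,y(\omega_i),\omega_i),\\
h(z,q)&=\sum_{i=1}^M q_i\,\psi(x,y(\omega_i),\omega_i),\\
g(z)&=\big(\Gamma(x,y(\omega_i),\omega_i)\big)_{i=1}^M .
\end{aligned}
$$

With the closed set $Z=\{z\in U: z_1\ge0,\ g(z)=0\}$, consider

$$
\min_{z\in Z} f(z,q)\quad\text{s.t.}\quad h(z,q)=0. \tag{1}
$$

The true problem is the case $q=p$. The set $U$ is a fixed closed neighborhood of its solution. It is the whole space if solutions are meant globally, and it may be taken smaller if they are meant locally.

**Assumption** As in [1], the true problem has a unique solution $z^*$.

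Let $p^N$ be the vector of scenario frequencies in $N$ independent draws. The strong law of large numbers gives $p^N\to p$ with probability one (w.p. 1). In particular, every scenario is eventually drawn, and from then on *the SAA problem is (1) with $q=p^N$*.

The proof in [1] works with the mixed problem

$$
h(z,q)=0;\qquad z\in\operatorname*{argmin}_{w\in Z}\ \big[f(w,q)+\lambda^Th(w,q)\big], \tag{2}
$$

with the minimization carried out first in $y$ and then in $x$. We treat both formulations.

**Notation** We write $\mathcal I$ for the set of coordinates whose nonnegativity constraints are active at $z^*$, and $\bar{\mathcal I}$ for the set of all other coordinates. We put $c(z,q)=(h(z,q),g(z))$ and let $J$ be the Jacobian of $c$ in $z$ at $(z^*,p)$, with one row per constraint.

## 3. Convergence of asymptotically optimal feasible points

The functions $f$ and $h$ are jointly continuous in $(z,q)$, and passing to the limit requires nothing more.

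**Lemma 1.** *Let $q^N\to p$, and let $z^N\in Z$ be a bounded sequence with $h(z^N,q^N)=0$ and*

$$
\limsup_{N\to\infty} f(z^N,q^N)\le f(z^*,p). \tag{3}
$$

*Then $z^N\to z^*$.*

**Proof** Any accumulation point $\bar z$ lies in $Z$ and satisfies $h(\bar z,p)=0$ and $f(\bar z,p)\le f(z^*,p)$. It therefore solves the true problem and equals $z^*$. A bounded sequence with only one accumulation point converges. □

## 4. Application to SAA

The constraint qualification of [1] is the following.

**[A1]** The submatrix $J_{\bar{\mathcal I}}$, formed by the columns of $J$ indexed by $\bar{\mathcal I}$, has full row rank.

**Theorem 1.** *Suppose that, w.p. 1, the sequence $z^N$ is bounded and one of the following holds:*

*(a) for all large $N$, $(z^N,\lambda^N)$ solves (2) with $q=p^N$, and $\lambda^N$ is bounded;*

*(b) for all large $N$, $z^N$ solves (1) with $q=p^N$, and* **[A1]** *holds.*

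*Then $z^N\to z^*$, and in particular $x^N\to x^*$, w.p. 1.*

**Proof** Fix a sample path on which the hypotheses hold and $p^N\to p$. By Lemma 1, it suffices to verify (3).

(a) Substituting $w=z^*$ in (2) gives

$$
f(z^N,p^N)\le f(z^*,p^N)+(\lambda^N)^Th(z^*,p^N)\longrightarrow f(z^*,p),
$$

because $\lambda^N$ is bounded and $h(z^*,p)=0$.

(b) By **[A1]**, some coordinates in $\bar{\mathcal I}$ index a nonsingular square submatrix of $J$ containing all its rows. Freeze the other coordinates at their values in $z^*$. The implicit function theorem then gives a continuous map $w(q)$, defined near $p$, with $c(w(q),q)=0$ and $w(p)=z^*$. The coordinates that move are unrestricted in sign or strictly positive at $z^*$, so $w(q)\in Z$ for $q$ near $p$. Thus $w(p^N)$ is feasible for the SAA problem for large $N$, and

$$
f(z^N,p^N)\le f(w(p^N),p^N)\longrightarrow f(z^*,p). \qquad\square
$$

The rest of this section compares our hypotheses with those of [1].

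**The original assumptions.** Define $L(z,\nu,q)=f(z,q)+\nu^Tc(z,q)$. Let $\nu^*=(\lambda^*,\mu^*)$ be the Lagrange multiplier at $z^*$, which exists under **[A1]**, and set

$$
\sigma^*=\nabla_zL(z^*,\nu^*,p),\qquad H=\nabla^2_{zz}L(z^*,\nu^*,p).
$$

Besides **[A1]**, Anitescu and Birge assume that the SAA solutions and multipliers have $(x^N,\lambda^N)$ in a compact neighborhood of $(x^*,\lambda^*)$, and that

**[A2]** $u^THu>0$ for all $u\ne0$ with $\nabla g(z^*)u=0$ and $u_{\mathcal I}=0$.

Their proof takes the second-stage decisions to be $y^N(\omega)=\tilde y(x^N,\lambda^N,\omega)$, where $\tilde y$ is the continuous branch of scenario solutions through $y^*(\omega)$. Such a sequence $z^N$ is bounded. Theorem 1(b) therefore contains their result, with no need for **[A2]** or for the neighborhood to be small.

If $U$ is compact, existence and boundedness need not be assumed either. Under **[A1]**, the SAA feasible set is then compact and contains $w(p^N)$ for large $N$.

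Some restriction on $y^N$ is indispensable, however closely $(x^N,\lambda^N)$ is localized.

**Example 1.** Let $\omega=\pm1$ with equal probabilities. Take $x=(a,b)$ and $y=(r,s,t)$, with no sign constraints and $U$ the whole space. Let $\psi=s$, $\Gamma=t$, and

$$
\phi=\omega a+\tfrac12a^2+(a^2+b^2+r^2)(1-ar)^2+s^2 .
$$

On $Z$, the true objective is nonnegative and vanishes only at $z^*=0$. The constraints are linear and independent, $\nu^*=0$, and the quadratic part of the objective at $0$ is $\frac32a^2+b^2+E[r^2+s^2]$. Hence **[A1]** and **[A2]** hold.

Let $m_N$ be the sample mean of $\omega$, and fix $\epsilon>0$. The sampled objective is at least $m_Na+a^2/2\ge-m_N^2/2$. When $m_N\neq0$, this bound is attained at

$$
x^N=(-m_N,\epsilon),\qquad y^N(\pm1)=(-1/m_N,0,0),
$$

with multiplier $\lambda^N=0$. When $m_N=0$, take $z^N=0$ and $\lambda^N=0$. These points solve both (1) and (2) globally, and w.p. 1 the pair $(x^N,\lambda^N)$ is eventually within $2\epsilon$ of $(x^*,\lambda^*)$. Yet $m_N\ne0$ for every odd $N$, so $x^N\not\to x^*$.

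**Convex problems.** Boundedness is automatic in Theorem 1(b) when $\phi$ and $U$ are convex and $\psi,\Gamma$ are affine. This includes the strongly convex case singled out in [1]. To see it, let $v^N$ be the point of the segment from $w(p^N)$ to $z^N$ at distance $\min\{1,\|z^N-w(p^N)\|\}$ from $w(p^N)$. These points are bounded and SAA-feasible, and $f(v^N,p^N)\le f(w(p^N),p^N)$. Lemma 1 gives $v^N\to z^*$, which forces $\|z^N-w(p^N)\|\to0$.

**First-order points.** The proof in [1] also mentions first-order points of the SAA problem. A feasible $z$ is a *first-order point* of (1) if, for some $\nu$, the vector $\sigma=\nabla_zL(z,\nu,q)$ is nonnegative in the coordinates where a sign constraint is active and zero in all others.

In [1], **[A2]** serves as a second-order sufficient condition. The standard form of that condition is

**[A2′]** $u^THu>0$ for all $u\ne0$ with $Ju=0$, $u_{\mathcal I}\ge0$, and $u^T\sigma^*=0$.

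Under strict complementarity, that is, $\sigma_j^*>0$ for all $j\in\mathcal I$, **[A2]** implies **[A2′]**. In general, **[A2]** does not ensure convergence of first-order points.

**Example 2.** Take a scalar $x\ge0$, $y=(s,t)$, $\psi=s$, $\Gamma=t$, and $\phi=\theta(x)+s^2$, where $\theta(x)=x^6(2+\sin(1/x))$ and $\theta(0)=0$. The unique solution is $z^*=0$. Both **[A1]** and **[A2]** hold, the latter because it tests only directions that leave $x$ fixed. For large $k$ the signs of $\theta'(1/(k\pi))$ alternate, so $\theta$ has local minimizers $\bar x>0$ arbitrarily close to $0$. Each gives a constant sequence of SAA first-order points $(\bar x,0)\neq z^*$, with $\lambda^N=0$.

Under **[A2′]**, nearby first-order points do converge. The estimate below is a case of Robinson's stability theory [6]. We prove it directly by the familiar normalization argument (see, e.g., [2]).

**Theorem 2.** *Assume* **[A1]** *and* **[A2′]**. *There exist $\delta,C>0$ such that every first-order point $z$ of (1) with $\|z-z^*\|\le\delta$ satisfies*

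$$
\|z-z^*\|\le C\|q-p\|.
$$

*Consequently, SAA first-order points that eventually stay within $\delta$ of $z^*$ converge to $z^*$ w.p. 1.*

**Proof** If the estimate fails, there are first-order points $z^k$, with weights $q^k$ and associated vectors $\nu^k,\sigma^k$, such that $0<\tau_k=\|z^k-z^*\|\to0$ and $q^k-p=o(\tau_k)$. Along a subsequence, $(z^k-z^*)/\tau_k$ tends to a unit vector $u$. Feasibility gives $u_{\mathcal I}\ge0$ and $Ju=0$. Since $L$ is affine in $\nu$,

$$
\sigma^k-\sigma^*=\tau_kHu+(J+o(1))^T(\nu^k-\nu^*)+o(\tau_k). \tag{4}
$$

For large $k$, the left side vanishes in the coordinates $\bar{\mathcal I}$. Hence **[A1]** gives $\nu^k-\nu^*=O(\tau_k)$, and so $\sigma^k\to\sigma^*$.

If $u_j\ne0$, no sign constraint is active at $z^k_j$ for large $k$. Then $\sigma^k_j=0$ and, in the limit, $\sigma^*_j=0$. Thus $u^T\sigma^k=u^T\sigma^*=0$. Multiplying (4) by $u^T/\tau_k$ and using $Ju=0$, we obtain $u^THu=0$ in the limit. This contradicts **[A2′]**.

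The last assertion follows from $p^N\to p$. □

## 5. Conclusions and future work

With finitely many scenarios, a unique true solution, and **[A1]**, convergence of bounded SAA minimizers follows from one comparison of objective values. Second-order information enters only when minimizers are replaced by first-order points.

Like Theorem 1 of [1], our results are limited to finite $\Omega$. For infinite $\Omega$, the number of second-stage variables grows with the sample, and Lemma 1 would have to be replaced by a different compactness argument.
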